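\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ens}{\mathrm{ens}}
\newcommand{\pur}{\mathrm{pur}}

\begin{document}

\title{\textbf{The cost of simulating a quantum measurement\\ for an observer without quantum memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilde, Hayden, Buscemi and Hsieh give two definitions of a faithful measurement simulation. The first asks for the right input--output statistics on every ensemble that averages to the source. The second asks for the right joint state with a purifying reference. They find the optimal costs under the second definition, which implies the first. We ask what the first definition costs.

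For a finite-dimensional memoryless source and a measurement with finitely many outcomes, we give a single-letter formula for the trade-off between classical communication and common randomness when only the receiver needs the outcome. The bound on communication is still a Holevo information, but in the bound on the total cost the reference is replaced by the result of measuring it. Outside this region the error tends to one exponentially fast. If the source and the measurement operators have full rank, the two definitions have the same costs exactly when all of these operators commute. Without common randomness, the first definition saves at most half of the communication, and this fraction is approached in large dimension. When the sender must also know the outcome, the rates do not change: here we prove Winter's conjecture that his strong converse holds under the first definition.
\end{abstract}

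\section{Introduction}

An observer who wants to test a measuring device has two options. She can prepare input states, write down which ones she prepared, and compare this record with the outcomes. Alternatively, she can entangle the input with a quantum memory and decide how to measure the memory after seeing the outcomes. If the device is exact, it passes both tests. If it is an approximate simulation of many measurements at once, it might pass the first and fail the second. This paper determines how much cheaper it is to pass only the first.

The setting is that of Winter's measurement compression theorem \cite{W04}. Alice holds $n$ copies of a state $\rho$, and Bob should obtain the outcomes of a POVM $\Lambda$ applied to each copy. They share $nS$ random bits, and Alice sends $nC$ bits. When both must learn the outcomes (a \emph{feedback} simulation), the optimal rates are $C\geq I(X;R)$ and $C+S\geq H(X)$. Here $X$ is the outcome and $R$ purifies the source. Wilde, Hayden, Buscemi and Hsieh \cite[Theorem~9]{WHBH} showed that if only Bob needs the outcomes (a \emph{non-feedback} simulation), the optimal region is the union of the sets
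\begin{equation}
C\geq I(W;R),\qquad C+S\geq I(W;XR).\label{eq:pur}
\end{equation}
The union is over all measurements whose outcome $W$ can be processed classically into $X$. This extends the classical theorems of Wyner \cite{Wyner}, Cuff \cite{Cuff} and Bennett \textit{et al}.~\cite{BDHSW}.

The two tests appear in Ref.~\cite{WHBH} as Definitions~1 and~3, and in Ref.~\cite{W04} as conditions (CP) and (CM). We call them the \emph{ensemble} criterion and the \emph{purification} criterion. Both papers motivate the task with the former and prove their coding theorems for the latter, which is stronger. Later work on universal simulation \cite{BRW}, strong converses \cite{LWD} and networks \cite{AHP,CPS} also keeps a purifying reference. Khanian and Leung \cite{KL} allow a mixed reference, but one whose correlations with the source are fixed in advance. The lower bound $C\geq I(X;R)$ is known to survive even under a per-letter criterion \cite{WM}. To our knowledge, nobody has asked whether the bound on the total cost in (\ref{eq:pur}) survives under the ensemble criterion.

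In general it does not. We establish the following, for finite-dimensional sources and POVMs with finitely many outcomes.

\begin{itemize}
\item Under the ensemble criterion, the non-feedback region is the closure of the union of the sets
\begin{equation}
C\geq I(W;R),\qquad C+S\geq\max_{R\rightarrow K}I(W;XK),\label{eq:ens-intro}
\end{equation}
where $K$ is the outcome of a measurement on one copy of $R$ (Theorem~\ref{thm:main}). Outside this region, a fixed memoryless ensemble exposes every protocol, except with exponentially small probability.

\item If $\rho$ and all elements of $\Lambda$ have full rank, then (\ref{eq:ens-intro}) is strictly larger than (\ref{eq:pur}) unless these operators all commute (Theorem~\ref{thm:strict}). We also compute both regions in closed form for a lossy BB84 detector.

\item Without common randomness, the purification criterion costs at most twice as much communication as the ensemble criterion. In every dimension $d=2^j\geq4$ there is a POVM for which the two costs are at least $2\log d-1$ and at most $\log d+3$, respectively (Theorem~\ref{thm:two}).

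\item For feedback simulations, Winter proved a strong converse with $O(\sqrt n)$ corrections under the purification criterion. He conjectured that the ensemble criterion suffices \cite[Remark~9]{W04}. We prove this conjecture (Theorem~\ref{thm:feedback}).
\end{itemize}

The saving is an instance of information locking \cite{DHLST,HLSW,DFHL}. Under the ensemble criterion the observer must in effect measure $R$ before she learns $X$, as in state discrimination with post-measurement information \cite{BWW}. The difficult half of Theorem~\ref{thm:main} is achievability. The observer's states may be entangled across all $n$ inputs, and she may choose them after inspecting the code. We show that neither freedom changes the rates.

\section{Non-feedback measurement compression for ensembles}

All Hilbert spaces are finite-dimensional, all POVMs and ensembles are finite, and $\log$ is to base two. By restricting to the support of the source, we assume that $\rho>0$ on $\mathbb{C}^d$ and that no $\Lambda_x$ is zero. We write $\omega\equiv\rho^{\otimes n}$.

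A POVM element $E$ leaves the reference in the unnormalized state $\sqrt\rho E\sqrt\rho$, up to a transpose that affects none of our quantities \cite{WHBH}. The ideal measurement therefore produces
\[
\sigma^{RX}\equiv\sum_x\sqrt\rho\Lambda_x\sqrt\rho\otimes|x\rangle\langle x|\equiv\sum_xp_X(x)\,\hat\rho_x\otimes|x\rangle\langle x|.
\]
We identify distributions with diagonal states. For a POVM $T=\{T_k\}$, the outcome distribution on a state $\theta$ is denoted by $T(\theta)$.

\subsection{Information processing task}

An $(n,C,S)$ protocol uses common randomness $M$, uniform on a set $\mathcal M$ of size at most $2^{nS}$. Given $M=m$, Alice measures a POVM $\{\Upsilon^{(m)}_l\}_{l\in\mathcal L}$ with $|\mathcal L|\leq2^{nC}$ and sends the result $L$. Bob draws his output from a distribution $p(x^n|l,m)$. The simulated POVM and the resulting state are
\[
\widetilde\Lambda_{x^n}\equiv\frac1{|\mathcal M|}\sum_{l,m}p(x^n|l,m)\Upsilon^{(m)}_l,\qquad
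\widetilde\sigma\equiv\sum_{x^n}\sqrt\omega\widetilde\Lambda_{x^n}\sqrt\omega\otimes|x^n\rangle\langle x^n|.
\]

\begin{definition}[Simulation errors]
The ensemble error and the purification error of a protocol are
\[
\epsilon_\ens\equiv\sup\frac12\sum_{k,x^n}p_k\left|\Tr\{\tau_k(\widetilde\Lambda_{x^n}-\Lambda_{x^n})\}\right|,\qquad
\epsilon_\pur\equiv\frac12\|\widetilde\sigma-\sigma^{\otimes n}\|_1.
\]
The supremum is over all ensembles with $\sum_kp_k\tau_k=\omega$. The region $\mathcal R_\ens$ consists of the pairs $C,S\geq0$ such that, for all $\delta>0$, there are $(n,C+\delta,S+\delta)$ protocols with $\epsilon_\ens\rightarrow0$. The region $\mathcal R_\pur$ is defined in the same way from $\epsilon_\pur$.
\end{definition}

Ensembles for $\omega$ correspond to POVMs on $R^n$ through $p_k\tau_k=\sqrt\omega T_k\sqrt\omega$ \cite{HJW}. Hence $\epsilon_\ens=\frac12\|\widetilde\sigma-\sigma^{\otimes n}\|_\ens$, where
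\[
\Big\|\sum_xY_x\otimes|x\rangle\langle x|\Big\|_\ens\equiv\sup_T\sum_{k,x}|\Tr\{T_kY_x\}|.
\]
If $T$ could depend on $x$, this would be the trace norm. In particular $\|\cdot\|_\ens\leq\|\cdot\|_1$ on Hermitian operators, with equality when $X$ is trivial.

\subsection{Measurement compression theorem for ensembles}

A \emph{refinement} $W$ consists of a distribution $p_W>0$ on a finite set, states $\theta_w$ on $R$, and distributions $q_w$ on $\mathcal X$, such that
\[
\sum_wp_W(w)\,\theta_w\otimes q_w=\sigma.
\]
Equivalently, $\Lambda_x=\sum_wq_w(x)\Xi_w$ for the POVM $\Xi_w\equiv p_W(w)\rho^{-1/2}\theta_w\rho^{-1/2}$. The region $\mathcal R_\pur$ is the union of the sets (\ref{eq:pur}) over all refinements \cite{WHBH}. A POVM $T$ on $R$ gives the joint distribution $p_W(w)\Tr\{T_k\theta_w\}q_w(x)$ of $W$, $K$ and $X$, and we define
\[
J(W)\equiv\max_TI(W;XK).
\]

\begin{theorem}[Non-feedback compression for ensembles]\label{thm:main}
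The region $\mathcal R_\ens$ is equal to the closure $\mathcal R$ of the set of pairs $C,S\geq0$ that satisfy
\begin{equation}
C\geq I(W;R),\qquad C+S\geq J(W)\label{eq:ens}
\end{equation}
for some refinement $W$. Moreover:
\begin{enumerate}
\item If both inequalities are strict for some $W$, there is $c>0$ such that $(n,C,S)$ protocols with $\epsilon_\ens\leq2^{-cn}$ exist for all large $n$.
\item If $C,S\geq0$ and $(C,S)\notin\mathcal R$, there is $c>0$ such that every $(n,C,S)$ protocol with $n$ large has $\epsilon_\ens\geq1-2^{-cn}$. This error is witnessed by the tensor powers of one fixed ensemble for $\rho$.
\end{enumerate}
\end{theorem}

The region is unchanged if the observer may keep $o(n)$ qubits. To see this, suppose that she applies an instrument to $R^n$ and retains its outcome together with $j$ qubits. A Hermitian operator $Y$ on $j$ qubits satisfies $\|Y\|_1\leq\sum_P|\Tr\{PY\}|$, where $P$ runs over the $4^j$ Pauli operators. The instrument followed by a measurement of $P$ is a POVM on $R^n$. Her advantage is thus at most $4^j\epsilon_\ens$, which vanishes by part~1.

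We write $C_\ens$ and $C_\pur$ for the least communication rates at $S=0$, so that
\begin{equation}
C_\ens=\inf_W\max\{I(W;R),J(W)\},\qquad C_\pur=\min_WI(W;XR).\label{eq:zero}
\end{equation}

\subsubsection{Examples}

Suppose first that the $\Lambda_x$ have rank one and that no two are proportional. In any refinement, $q_w(x)>0$ forces $\theta_w=\hat\rho_x$, so $W$ determines $X$. Both regions then reduce to $C\geq I(X;R)$, $C+S\geq H(X)$.

Detector loss is enough to separate them. Let $\rho=I/2$, let $\psi_1,\ldots,\psi_4$ be the projectors onto $|0\rangle,|+\rangle,|1\rangle,|-\rangle$, and for an efficiency $0<\eta<1$ put
\[
\Lambda_x=\tfrac\eta2\psi_x\quad(x=1,\ldots,4),\qquad\Lambda_\bot=(1-\eta)I.
\]
We reduce the optimization to one parameter, following Cuff's treatment of the erasure channel \cite{Cuff}.

A rotation of the qubit permutes the $\psi_x$ cyclically. Mix a given refinement with its three rotated and relabeled versions, recording the choice in $W$. The quantities $I(W;R)$, $I(W;XR)$ and $I(W;XK)$ are affine under such mixing, so none of the bounds increases. Next, $q_w(x)>0$ for $x\neq\bot$ forces $\theta_w=\psi_x$. Merge all such $w$ into one letter $x$, and merge the remaining ones into one letter $\bot$. Merged letters share either $\theta_w$ or $q_w$, so the result is a refinement, and again no bound increases.

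We are left with a parameter $a\in[\eta,1]$. Each letter $x$ has probability $a/4$ and state $\psi_x$, and it produces the outcome $x$ with probability $\eta/a$. The letter $\bot$ has state $I/2$. The four states $\psi_x$ have Holevo information $1$ and accessible information $1/2$ \cite{DHLST}. The two regions are therefore the unions over $a$ of
\[
C\geq a,\qquad C+S\geq h_2(\eta)+2\eta-a\,h_2(\eta/a)+\lambda(a-\eta),
\]
with $\lambda=1$ for $\mathcal R_\pur$ and $\lambda=1/2$ for $\mathcal R_\ens$. Here $h_2$ is the binary entropy. The last expression is convex in $a$ and stationary at $\eta/a=1-2^{-\lambda}$. For $\eta=1/4$ this gives
\[
C_\pur=h_2(\tfrac14)+\tfrac14\approx1.061,\qquad C_\ens=h_2(\tfrac14)+\tfrac12+\tfrac14\log(1-2^{-1/2})\approx0.868.
\]

\subsection{Achievability proof}

Fix a refinement $W$. The protocol is the random code of Ref.~\cite{WHBH} with fewer codewords, and its analysis has two parts. We first show that a collective measurement chosen independently of the code reveals, together with $X^n$, at most about $nJ(W)$ bits about $W^n$. We then show that knowledge of the code does not help the observer once there are more than $2^{nI(W;R)}$ codewords.

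\subsubsection{Collective measurements}

For a POVM $T$ on $R^n$, let
\[
P(w^n,k,x^n)\equiv p_{W^n}(w^n)\Tr\{T_k\theta_{w^n}\}\,q_{w^n}(x^n),
\]
where $p_{W^n}$, $\theta_{w^n}$ and $q_{w^n}$ are products. The next lemma is related to the high-order uncertainty relations of Refs.~\cite{DFRSS} and \cite[Corollary~9]{W17}. Those have no conditioning on $X^n$ and no constraint on the average state, and we need both. The proof uses a change of measure \cite{TW} and conditioning on randomly chosen coordinates \cite{BH}.

\begin{lemma}\label{lem:tail}
For every $\delta>0$ there is $c>0$ such that, for all large $n$ and all POVMs $T$ on $R^n$,
\[
P\left\{P(k,x^n|w^n)>2^{n[J(W)+2\delta]}P(k,x^n)\right\}\leq2^{-cn}.
\]
\end{lemma}

\begin{proof}
Write $z=(w,x)$ and $E_z\equiv q_w(x)\Xi_w$. In terms of the ensemble that corresponds to $T$,
\[
P(k,z^n)=p_k\Tr\{\tau_k(E_{z_1}\otimes\cdots\otimes E_{z_n})\}.
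\]
For a single-copy state $\tau$, let $g(\tau)$ be the entropy $H(W|X)$ of the distribution $E(\tau)$, and let $\check g$ be the convex envelope of $g$. Then $h\equiv\check g(\rho)=H(W)-J(W)$. The convex function $\check g$ is continuous at $\rho$ because $\rho>0$.

The ratio $P(k,x^n|w^n)/P(k,x^n)$ equals $P(w^n|k,x^n)/p_{W^n}(w^n)$. The event $p_{W^n}(w^n)<2^{-n[H(W)+\delta]}$ is exponentially unlikely, so it suffices to bound the probability of
\[
\mathcal E\equiv\left\{P(w^n|k,x^n)>2^{-n[h-\delta]}\right\}.
\]
Suppose that $P(\mathcal E)\geq2^{-n\kappa}$ along a sequence of blocklengths and POVMs, with $0<\kappa=\kappa_n\rightarrow0$. Let $\widetilde P\equiv P(\,\cdot\,|\mathcal E)\leq2^{n\kappa}P$, and mark its entropies with a tilde. For each $(k,x^n)$, at most $2^{n[h-\delta]}$ sequences $w^n$ lie in $\mathcal E$. Thus
\begin{equation}
\widetilde H(W^n|X^nK)\leq n[h-\delta].\label{eq:small}
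\end{equation}

Put $t=\lceil n\sqrt\kappa\,\rceil=o(n)$. Choose a uniformly random set $B\subset\{1,\ldots,n\}$ of size $s$, a uniformly random $i\notin B$, and $(k,z_B)$ according to $\widetilde P$. Let $\tau_{k,z_B}$ be the state of the systems outside $B$ after the outcomes $z_B$ have been obtained from $\tau_k$. Let $\tau$ be its marginal on system $i$, and let $\pi\equiv\widetilde P_{Z_i|k,z_B}$. Since $P_{Z_i|k,z_B}=E(\tau)$, Lemma~\ref{lem:chain} in Appendix~\ref{app:lemmas} supplies an $s$ with $n-2t\leq s<n-t$ for which
\begin{equation}
\E\,D(\pi\|E(\tau))\leq\sqrt\kappa.\label{eq:close}
\end{equation}
For each $B$ we also have
\[
\sum_{k,z_B}\widetilde P(k,z_B)\,\tau_{k,z_B}\leq2^{n\kappa}\rho^{\otimes(n-s)}.
\]
The facts (\ref{eq:facts}) and convexity then give $D(\E\tau\|\rho)\leq n\kappa/(n-s)\leq\sqrt\kappa$, so that $\E\tau\rightarrow\rho$. With $B'\equiv B\cup\{i\}$,
\begin{align*}
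\widetilde H(W^n|X^nK)&\geq\E_{B'}\widetilde H(W_{B'}|X_{B'}K)-2t\log|\mathcal X|\\
&\geq(s+1)\,\E_{B,i}\widetilde H(W_i|X_iZ_BK)-o(n)\\
&\geq n\,\E\,g(\tau)-o(n)\\
&\geq nh-o(n).
\end{align*}
The first inequality holds because at most $2t$ coordinates lie outside $B'$. The second is the chain rule followed by extra conditioning. The third uses (\ref{eq:close}), Pinsker's inequality and uniform continuity of the entropy on a fixed alphabet. The last follows from $\E g(\tau)\geq\check g(\E\tau)\rightarrow h$. This contradicts (\ref{eq:small}).
\end{proof}

\subsubsection{Measurements that depend on the code}

A union bound over a net of all measurement operators would be too expensive. We instead approximate each level set of a function $w\mapsto\Tr\{\tau E_w\}$ separately, using few candidates for the high levels and more for the low ones. This balancing of scales is borrowed from work on subsampled Fourier matrices \cite{RV,HR}. The candidates come from the matrix multiplicative update \cite{TRW}, as used in online learning of quantum states \cite{ACHKN}.

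\begin{lemma}[Level sets]\label{lem:level}
Let $\{E_w\}_{w\in\Omega}$ be finitely many operators with $0\leq E_w\leq I$ on a space of dimension $d_0$, and let $\alpha\equiv24\ln d_0\ln(2|\Omega|+1)$. For all $\epsilon,\mu\in(0,1]$ there is a family $\mathcal F_\mu$ of subsets of $\Omega$ with $\ln|\mathcal F_\mu|\leq\alpha/(\epsilon^2\mu)$ and the following property. For every state $\tau$, some $F\in\mathcal F_\mu$ satisfies
\begin{equation}
\{w:\Tr\{\tau E_w\}\geq(1+\epsilon)\mu\}\subseteq F\subseteq\{w:\Tr\{\tau E_w\}\geq\mu\}.\label{eq:sandwich}
\end{equation}
\end{lemma}

\begin{proof}
Put $\vartheta=(1+\epsilon/2)\mu$ and $\eta=\epsilon/6$. For Hermitian $G$, define
\[
\tau_G\equiv e^G/\Tr\{e^G\},\qquad F_G\equiv\{w:\Tr\{\tau_GE_w\}\geq\vartheta\}.
\]
Start from $G=0$. If $F_G$ violates (\ref{eq:sandwich}) at some $w$, replace $G$ by $G+sE_w$. We take $s=\eta$ if the first inclusion fails and $s=-\eta$ if the second fails. The Golden--Thompson inequality and the bound $e^{sE_w}\leq I+(e^s-1)E_w$ give, in natural units,
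\[
D(\tau\|\tau_{G+sE_w})-D(\tau\|\tau_G)\leq-s\Tr\{\tau E_w\}+(e^s-1)\Tr\{\tau_GE_w\}.
\]
Since $e^s-1\leq s+s^2$, the right side is in both cases at most
\[
-\eta\epsilon\mu/2+\eta^2\vartheta\leq-\epsilon^2\mu/24.
\]
The relative entropy is nonnegative and initially at most $\ln d_0$. The process therefore stops within $24\ln d_0/(\epsilon^2\mu)$ steps. Let $\mathcal F_\mu$ consist of the sets $F_G$ for which $G$ is a sum of at most that many terms $\pm\eta E_w$.
\end{proof}

\begin{lemma}[Covering in the ensemble norm]\label{lem:cover}
Let $\sigma=\sum_{w\in\Omega}p(w)\theta_w\otimes q_w$. For a POVM $T$, write $P(w,k,x)=p(w)\Tr\{T_k\theta_w\}q_w(x)$. Suppose that:
\begin{enumerate}
\item[(a)] there are a projector $\Pi$ of rank $d_0$ and operators $0\leq\xi_w\leq\beta\Pi$ with $\Tr\{\xi_w\}\leq1$ and $\sum_wp(w)\|\theta_w-\xi_w\|_1\leq\zeta$;
\item[(b)] $P\{P(k,x|w)>\gamma P(k,x)\}\leq\zeta$ for every $T$.
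\end{enumerate}
Draw $W_1,\ldots,W_N$ independently from $p$, where $N\geq2$, and let $\bar\sigma\equiv\frac1N\sum_j\theta_{W_j}\otimes q_{W_j}$. Then, for $0<\epsilon\leq1$ and $\alpha$ as in Lemma~\ref{lem:level},
\[
\frac12\E\|\bar\sigma-\sigma\|_\ens\leq2\zeta+3\epsilon+\frac{\beta d_0}N+\log(2N)\left[2\zeta+\sqrt{\frac\gamma N}+\frac{\alpha\beta d_0}{\epsilon^3N}\right].
\]
\end{lemma}

\begin{proof}
For a function $f\geq0$ on $\Omega$, write $p(f)\equiv\sum_wp(w)f(w)$ and
\[
\Delta(f)\equiv\sum_x\Big(\sum_wp(w)f(w)q_w(x)-\frac1N\sum_jf(W_j)q_{W_j}(x)\Big)_+.
\]
This functional is subadditive and positively homogeneous, and $\Delta(f)\leq p(f)$. Let $\overline\Delta(f)$ be its expectation for fixed $f$. Thus $\overline\Delta$ is a deterministic functional.

Given $T$, write $\Pi T_k\Pi=t_k\tau_k$, where the $\tau_k$ are states on the range of $\Pi$ and $\sum_kt_k=d_0$. Put $f_k(w)\equiv\Tr\{\tau_k\xi_w\}/\beta\in[0,1]$, so that $\Tr\{T_k\xi_w\}=\beta t_kf_k(w)$. Half the $\ell_1$ distance between two distributions is the sum of the positive parts of their difference. Replacing $\theta_w$ by $\xi_w$ therefore gives
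\begin{equation}
\frac12\E\|\bar\sigma-\sigma\|_\ens\leq2\zeta+\E\sup_T\sum_k\beta t_k\Delta(f_k).\label{eq:smooth}
\end{equation}

\textbf{Fluctuations of one set.} Fix $F\subseteq\Omega$ and let $Y=N\Delta(1_F)$. Let $Y^{(j)}$ be the same expression with the $j$th sample omitted from the inner sum. It does not depend on $W_j$, and $0\leq Y^{(j)}-Y\leq1_F(W_j)$. The $j$th increment of the Doob martingale of $Y$ is thus a centered version of a variable with values in $[-1_F(W_j),0]$. It has modulus at most one and conditional variance at most $p(1_F)$. From $e^u\leq1+u+u^2$ for $|u|\leq1$, we obtain
\[
\E\exp\left(\epsilon N\left[\Delta(1_F)-\overline\Delta(1_F)-\epsilon p(1_F)\right]\right)\leq1.
\]
Apply Lemma~\ref{lem:level} to $E_w=\xi_w/\beta$ at the levels $\mu_i\equiv(1+\epsilon)^{-i}$, for $1\leq i\leq r\equiv\lceil\epsilon^{-1}\log N\rceil$. Note that $\mu_r\leq1/N$ and $r\epsilon\leq\log(2N)$. Define
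\[
V_i\equiv\max_{F\in\mathcal F_{\mu_i}}\left[\Delta(1_F)-\overline\Delta(1_F)-\epsilon p(1_F)\right].
\]
These variables do not depend on $T$. By Jensen's inequality,
\begin{equation}
\E V_i\leq\frac{\ln|\mathcal F_{\mu_i}|}{\epsilon N}\leq\frac\alpha{\epsilon^3\mu_iN}.\label{eq:max}
\end{equation}

\textbf{Decomposition into levels.} For each $k$, choose $F_{k,i}\in\mathcal F_{\mu_i}$ satisfying (\ref{eq:sandwich}) for $\tau_k$. Put
\[
f_k'\equiv\sum_{i=1}^ra_i1_{F_{k,i}},\qquad a_i\equiv\mu_i-\mu_{i+1}\leq\epsilon\mu_i.
\]
The second inclusion in (\ref{eq:sandwich}) gives $f_k'\leq f_k$ and $\mu_i1_{F_{k,i}}\leq f_k$. If $f_k(w)>0$, let $j\geq0$ be the least index with $\mu_j\leq f_k(w)$. By the first inclusion, $w\in F_{k,i}$ whenever $j<i\leq r$. Hence
\[
f_k'(w)\geq\mu_{j+1}-\mu_{r+1}\geq(1-2\epsilon)f_k(w)-1/N.
\]
It follows that
\begin{align}
\Delta(f_k)&\leq p(f_k-f_k')+\sum_ia_i\Delta(1_{F_{k,i}})\nonumber\\
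&\leq3\epsilon p(f_k)+\frac1N+\epsilon\sum_i\overline\Delta(\mu_i1_{F_{k,i}})+\sum_ia_iV_i.\label{eq:levels}
\end{align}

\textbf{The deterministic terms.} We claim that, for every $T$ and all functions $h_k$ with $0\leq h_k(w)\leq\Tr\{T_k\xi_w\}$,
\begin{equation}
\sum_k\overline\Delta(h_k)\leq2\zeta+\sqrt{\gamma/N}.\label{eq:mean}
\end{equation}
Truncate $h_k(w)q_w(x)$ at $\gamma P(k,x)$, and call the result $u_{k,x}(w)$. By (a) and (b), the removed parts contribute at most
\[
\sum_{w,k,x}p(w)\big(\Tr\{T_k\xi_w\}q_w(x)-\gamma P(k,x)\big)_+\leq2\zeta.
\]
The sample mean of $u_{k,x}$ has variance at most $\gamma P(k,x)p(u_{k,x})/N$. Since $\sum_{k,x}p(u_{k,x})\leq1$, the Cauchy--Schwarz inequality bounds the sum of the standard deviations by $\sqrt{\gamma/N}$. This proves (\ref{eq:mean}).

Now multiply (\ref{eq:levels}) by $\beta t_k$ and sum over $k$. Use $\sum_k\beta t_kp(f_k)\leq1$, and apply (\ref{eq:mean}) for each $i$ to $h_k=\beta t_k\mu_i1_{F_{k,i}}$. For every sample and every $T$, we find
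\[
\sum_k\beta t_k\Delta(f_k)\leq3\epsilon+\frac{\beta d_0}N+r\epsilon\left[2\zeta+\sqrt{\gamma/N}\right]+\beta d_0\sum_ia_iV_i.
\]
The right side does not depend on $T$. The lemma follows from (\ref{eq:smooth}) and (\ref{eq:max}).
\end{proof}

\subsubsection{The protocol}

We now prove part~1 of Theorem~\ref{thm:main}. Choose $\delta>0$ with $C>I(W;R)+6\delta$ and $C+S>J(W)+6\delta$. Let $|\mathcal L|=\lfloor2^{nC}\rfloor$ and $|\mathcal M|=\lfloor2^{nS}\rfloor$. Draw codewords $w^n(l,m)$ independently from $p_{W^n}$, and define
\[
\bar\sigma\equiv\frac1{|\mathcal L||\mathcal M|}\sum_{l,m}\theta_{w^n(l,m)}\otimes q_{w^n(l,m)},\qquad
\bar\rho_m\equiv\frac1{|\mathcal L|}\sum_l\theta_{w^n(l,m)}.
\]

Apply Lemma~\ref{lem:cover} to $\sigma^{\otimes n}$ with $\Omega=\mathcal W^n$ and $\epsilon=2^{-n\delta}$. Appendix~\ref{app:typ} provides (a) with $\beta d_0\leq2^{n[I(W;R)+2\delta]}$. Lemma~\ref{lem:tail} provides (b) with $\gamma=2^{n[J(W)+2\delta]}$. In both cases $\zeta$ is exponentially small, and $\alpha=O(n^2)$. Thus $\E\|\bar\sigma-\sigma^{\otimes n}\|_\ens$ is exponentially small.

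The same argument applies with $X$ trivial and $N=|\mathcal L|$, since in that case $J(W)\leq I(W;R)$ by Holevo's bound. It shows that $\E\|\bar\rho_m-\omega\|_1$ is exponentially small, which is the usual quantum covering lemma \cite{AW}.

By Lemma~\ref{lem:steer}, for each $m$ there is a POVM $\Upsilon^{(m)}$ such that
\[
\sum_l\Big\|\sqrt\omega\Upsilon_l^{(m)}\sqrt\omega-\frac1{|\mathcal L|}\theta_{w^n(l,m)}\Big\|_1\leq2\sqrt{\|\bar\rho_m-\omega\|_1}.
\]
Alice measures this POVM and sends $l$. Bob draws his output from $q_{w^n(l,m)}$. The triangle inequality gives
\[
\epsilon_\ens\leq\frac12\|\bar\sigma-\sigma^{\otimes n}\|_\ens+\frac1{|\mathcal M|}\sum_m\sqrt{\|\bar\rho_m-\omega\|_1}.
\]
The expectation of the right side is exponentially small, so some codebook has exponentially small error. This proves part~1, and hence $\mathcal R\subseteq\mathcal R_\ens$.

\subsection{Strong converse theorem}

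We first select a single test that works against all protocols. For this purpose we allow refinements with a continuous alphabet. Let $\mathcal V$ be the set of probability measures $\nu$ on pairs $(\theta,q)$ with $\int\theta\otimes q\,d\nu=\sigma$. It is convex and weakly compact. For a POVM $T$ on $R$, let $Q_T$ be the ideal distribution of $(K,X)$. For $\nu\in\mathcal V$, define
\begin{align}
\chi(\nu)&\equiv\int D(\theta\|\rho)\,d\nu,\nonumber\\
I_T(\nu)&\equiv\int D(T(\theta)\times q\|Q_T)\,d\nu=\int\big[D(T(\theta)\|T(\rho))+D(q\|p_X)\big]d\nu-I(K;X).\label{eq:IT}
\end{align}
Both functions are continuous and affine on $\mathcal V$. For finitely supported $\nu$ they equal $I(W;R)$ and $I(W;XK)$. Call $T$ \emph{regular} if its elements are positive definite and span the Hermitian operators.

\begin{lemma}\label{lem:minimax}
If $C,S\geq0$ and $(C,S)\notin\mathcal R$, there is a regular $T$ for which no $\nu\in\mathcal V$ satisfies both $\chi(\nu)\leq C$ and $I_T(\nu)\leq C+S$.
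\end{lemma}

\begin{proof}
Suppose that every regular $T$ admits such a $\nu$. Choosing at random between two POVMs, and recording the choice in $K$, averages their functions $I_T$. These functions thus form a convex family. The minimax theorem \cite{Fan}, applied on the compact convex set $\{\nu\in\mathcal V:\chi(\nu)\leq C\}$, gives one $\nu$ in this set with $I_T(\nu)\leq C+S$ for all regular $T$.

The bound extends to all $T$ by continuity. Indeed, any POVM becomes regular if we add a little uniform noise to its outcome and replace it with a fixed regular POVM with small recorded probability.

It remains to make the support finite. Partition the space of pairs $(\theta,q)$ into finitely many cells of small diameter. By Carath\'eodory's theorem, the restriction of $\nu$ to a cell can be replaced by a finitely supported measure on the closure of that cell, with the same integral of $\theta\otimes q$. The result is a refinement. We have
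\[
D(T(\theta)\|T(\rho))=\sum_k\Tr\{T_k\rho\}\,u_k\log u_k,\qquad u_k\equiv\frac{\Tr\{T_k\theta\}}{\Tr\{T_k\rho\}}.
\]
Each $u_k$ is bounded by $\|\rho^{-1}\|_\infty$ and is Lipschitz in $\theta$ with the same constant. The last integrand in (\ref{eq:IT}) is therefore equicontinuous as $T$ varies. As the cells shrink, the changes in $\chi$ and in $\sup_TI_T$ tend to zero. Hence $(C,S)\in\mathcal R$, a contradiction.
\end{proof}

We now prove part~2 of Theorem~\ref{thm:main}, again by a change of measure. (For Wyner's classical problem, an exponential strong converse is due to Yu and Tan \cite{YT}.) Fix $T$ as in Lemma~\ref{lem:minimax} and write $Q=Q_T$. This distribution has full support. The observer measures $T^{\otimes n}$, which corresponds to a tensor-power ensemble.

Write $U=(L,M)$ and $Z_i=(K_i,X_i)$. If $\theta_u$ is the state of $R^n$ given $U=u$, the protocol generates
\[
P(u,z^n)=P(u)\Tr\{T_{k^n}\theta_u\}\,p(x^n|u).
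\]
The variational distance between $P_{Z^n}$ and $Q^{\otimes n}$ is $1-b$, where $b\equiv\sum_{z^n}\min\{P(z^n),Q^{\otimes n}(z^n)\}$. If part~2 fails, then $b\geq2^{-n\kappa}$ along a sequence of protocols, with $0<\kappa=\kappa_n\rightarrow0$. Define
\[
\widetilde P(u,z^n)\equiv b^{-1}P(u|z^n)\min\{P(z^n),Q^{\otimes n}(z^n)\}.
\]
This distribution satisfies $\widetilde P\leq2^{n\kappa}P$ and $\widetilde P_{Z^n}\leq2^{n\kappa}Q^{\otimes n}$.

Choose a uniformly random set $B$ of size $s$, a uniformly random $i\notin B$, and $(u,z_B)$ according to $\widetilde P$. Let $\theta_{u,k_B}$ be the state of the references outside $B$ after the outcomes $k_B$ have been obtained from $\theta_u$. Let $\theta$ be its marginal on system $i$, and put $q\equiv p_{X_i|u,x_B}$ and $\pi\equiv\widetilde P_{Z_i|u,z_B}$. Then $P_{Z_i|u,z_B}=T(\theta)\times q$. By Lemma~\ref{lem:chain}, some $s<\lceil n\sqrt\kappa\,\rceil$ satisfies
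\begin{equation}
\E\,D(\pi\|T(\theta)\times q)\leq\sqrt\kappa.\label{eq:close2}
\end{equation}
Pass to a subsequence on which the law of $(\theta,q)$ converges weakly to a measure $\nu$. We show that $\nu$ has the properties excluded by Lemma~\ref{lem:minimax}.

First, $\E\pi=\frac1n\sum_i\widetilde P_{Z_i}$, so (\ref{eq:facts}) and convexity give $D(\E\pi\|Q)\leq\kappa$. Together with (\ref{eq:close2}), this yields $\int T(\theta)\times q\,d\nu=Q$. The elements of $T$ span the Hermitian operators, so $\nu\in\mathcal V$.

For the communication rate, we have
\begin{align*}
(n-s)\,\E\,D(\theta\|\rho)&\leq\E\,D(\theta_{u,k_B}\|\rho^{\otimes(n-s)})\\
&\leq\E\left[-\log P(l,k_B|m)\right]\\
&\leq\E_B\widetilde H(LK_B|M)+D(\widetilde P\|P)\\
&\leq nC+s\log|\mathcal K|+n\kappa.
\end{align*}
The first two inequalities follow from (\ref{eq:facts}), because $\sum_{l,k_B}P(l,k_B|m)\theta_{u,k_B}=\rho^{\otimes(n-s)}$ for each $m$. The third splits a cross entropy into an entropy and a relative entropy, and then uses monotonicity. The last bounds the entropy by the size of the alphabet. Hence $\chi(\nu)\leq C$.

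For the sum rate, we have
\begin{align*}
(n-s)\,\E\,D(\pi\|Q)&\leq\sum_u\widetilde P(u)\,D(\widetilde P_{Z^n|u}\|Q^{\otimes n})\\
&=\widetilde I(U;Z^n)+D(\widetilde P_{Z^n}\|Q^{\otimes n})\\
&\leq n(C+S+\kappa).
\end{align*}
The first inequality follows from superadditivity and the chain rule. The last uses $\widetilde H(U)\leq n(C+S)$. The function $D(\cdot\|Q)$ is uniformly continuous, so (\ref{eq:close2}) allows us to replace $\pi$ by $T(\theta)\times q$ in the limit. Hence $I_T(\nu)\leq C+S$.

This contradicts the choice of $T$ and proves part~2. Since $\mathcal R$ is closed, it follows that $\mathcal R_\ens\subseteq\mathcal R$, and the proof of Theorem~\ref{thm:main} is complete.

\section{Comparison of the two criteria}

\subsection{Measurements of full rank}

A POVM acquires full rank as soon as any uniform noise is added to its outcome. For such POVMs, we can say exactly when the observer's memory affects the cost.

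\begin{theorem}\label{thm:strict}
Let $\rho>0$. If $\rho$ and the $\Lambda_x$ commute pairwise, then $\mathcal R_\ens=\mathcal R_\pur$. If they do not, and every $\Lambda_x$ is positive definite, then $C_\ens<C_\pur$.
\end{theorem}

\begin{proof}
In the commuting case, dephase the states $\theta_w$ of a refinement in a common eigenbasis. This gives a refinement $W'$ with $I(W';R)\leq I(W;R)$. It also satisfies $I(W';XR)=I(W;XK)\leq J(W)$, where $K$ results from measuring that basis. Thus $\mathcal R_\ens\subseteq\mathcal R_\pur$, and the reverse inclusion always holds.

In the other case the $\hat\rho_x$ do not all commute, since $\rho$ and the $\Lambda_x$ belong to the algebra that they generate. Let $W$ minimize $I(W;XR)$. A finite minimizer exists by compactness of $\mathcal V$ and Carath\'eodory's theorem. It maximizes $\sum_wp_W(w)[H(\theta_w)+H(q_w)]$.

This maximum is a concave function of the classical-quantum state $\sigma$. Since $\sigma>0$, the function has a supporting hyperplane at $\sigma$. There is thus a Hermitian $Y$ with
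\[
H(\theta)+H(q)\leq\Tr\{Y(\theta\otimes q)\}
\]
for all $(\theta,q)$, and with equality at every $(\theta_w,q_w)$. Suppose that $\theta_w$ or $q_w$ were singular. Mixing in a fraction $t$ of the maximally mixed state would raise the left side by order $t\log(1/t)$ and change the right side by $O(t)$, which is impossible. All $\theta_w$ and $q_w$ therefore have full rank.

For each $x$, the ensemble $\{p(w|x),\theta_w\}$ consequently contains all of the $\theta_w$. These do not commute, because the $\hat\rho_x$ are mixtures of them. The accessible information of a non-commuting ensemble is attained \cite{Davies} and is strictly less than its Holevo information \cite{Holevo,Ruskai}. Hence
\[
J(W)=I(W;X)+\max_TI(W;K|X)<I(W;XR).
\]

We can also write $\theta_w=(1-a)\theta_w'+aI/d$, with states $\theta'_w$ and one constant $0<a<1$. Convexity and data processing give $I(R;X)\leq(1-a)I(W;X)$. Therefore
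\[
I(W;XR)-I(W;R)=I(W;X)-I(R;X)\geq aI(W;X)\geq aI(R;X)>0.
\]
Both terms of the maximum in (\ref{eq:zero}) are thus smaller than $C_\pur$.
\end{proof}

\subsection{The largest possible saving}

\begin{theorem}\label{thm:two}
For every source $\rho$ and POVM $\Lambda$,
\[
C_\ens\leq C_\pur\leq\min\{2C_\ens,\ C_\ens+H(\rho)\}.
\]
For every $d=2^j\geq4$ there is a POVM on $\mathbb C^d$ such that, for $\rho=I/d$,
\[
C_\ens\leq\log d+3,\qquad C_\pur\geq2\log d-1.
\]
\end{theorem}

\begin{proof}
The systems $R$ and $X$ are independent given $W$. Hence $I(W;XR)\leq I(W;X)+I(W;R)\leq J(W)+I(W;R)$. Together with $I(W;R)\leq H(\rho)$ and (\ref{eq:zero}), this gives the general bounds.

\textbf{Construction.} Take the $N=d(d+1)$ vectors $|\psi_w\rangle$ of a complete set of mutually unbiased bases \cite{WF}. They satisfy $\sum_w|\langle\phi|\psi_w\rangle|^4=2$ for every unit vector $|\phi\rangle$ \cite{KR}. Rotate each basis slightly, so that this sum stays at most $3$ and any $d$ of the vectors become linearly independent.

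Such rotations exist. For any given $d$ labels, the determinant of the corresponding vectors is a real-analytic function on the connected manifold $U(d)^{d+1}$. It is not identically zero, since these vectors can be rotated into an orthonormal basis. It is therefore nonzero on a dense open set.

Put $r=d/2$. The outcomes $x$ are the $r$-element subsets of $\{1,\ldots,N\}$, and
\[
\Lambda_x\equiv\frac d{r\binom Nr}\sum_{w\in x}|\psi_w\rangle\langle\psi_w|.
\]
Thus $X$ is uniform, and $\hat\rho_x$ is the uniform mixture of the vectors labeled by $x$.

\textbf{Ensemble criterion.} Let $W$ be uniform, let $\theta_w=|\psi_w\rangle\langle\psi_w|$, and let $q_w$ be uniform on the subsets that contain $w$. Then $I(W;R)=\log d$ and $I(W;X)=\log(N/r)$. A rank-one outcome $|\phi\rangle$ on $R$ gives the posterior $|\langle\phi|\psi_w\rangle|^2/(d+1)$. Its collision probability is at most $3/(d+1)^2\leq3/N$. Hence $I(W;K)\leq\log3$ for rank-one POVMs, and so for all POVMs. It follows that
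\[
J(W)\leq I(W;X)+\log3=\log(6(d+1))\leq\log d+3.
\]

\textbf{Purification criterion.} Consider a letter $v$ of any refinement $V$. The support of $\theta_v$ lies in the span of the vectors labeled by $x$, for every $x$ with $q_v(x)>0$. Since any $2r$ of the vectors are independent, the intersection of these spans is spanned by the vectors common to all such $x$. If there are $t\geq1$ common vectors, then
\[
H(\theta_v)+H(q_v)\leq\log t+\log\binom{N-t}{r-t}\leq\log t+H(X)-t\log\frac Nr\leq H(X)-\log\frac Nr.
\]
Thus $I(V;XR)\geq\log(N/r)+H(R|X)$.

The mean squared overlap of two distinct vectors is $d/(N-1)\leq1/d$. The mean of $\Tr\{\hat\rho_x^2\}$ is therefore at most $1/r+1/d=3/d$, which gives $H(R|X)\geq\log(d/3)$. We conclude that $C_\pur\geq\log(2d(d+1)/3)\geq2\log d-1$.
\end{proof}

At the communication rate $\log d+3$, this POVM needs no common randomness under the ensemble criterion. Under the purification criterion it needs at least $\log d-4$ bits per copy.

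\section{Feedback measurement compression for ensembles}

In Winter's formulation of a feedback simulation, the common randomness selects a POVM whose outcomes are themselves sequences $x^n$. The communication cost is the logarithm of the number of its nonzero elements. The following statement is his strong converse \cite[Theorem~8]{W04} with condition (CM) weakened to (CP), as he conjectured in Remark~9 of that paper.

\begin{theorem}\label{thm:feedback}
Let $\widetilde\Lambda=\sum_{m\in\mathcal M}p(m)\Gamma^{(m)}$, where each $\Gamma^{(m)}$ is a POVM with outcomes in $\mathcal X^n$ and at most $N$ nonzero elements. If $\epsilon_\ens\leq\epsilon<1$, then
\[
\log N\geq nI(X;R)-O(\sqrt n),\qquad\log(N|\mathcal M|)\geq nH(X)-O(\sqrt n).
\]
The implied constants depend only on $\epsilon$, $\rho$ and $\Lambda$.
\end{theorem}

\begin{proof}
The possible outputs form a set of at most $N|\mathcal M|$ sequences, and this set has ideal probability at least $1-\epsilon$. As Winter observed, the second bound then follows from (\ref{eq:rank}).

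For the first bound, we would like to test the conditionally typical subspace of $\hat\rho_{x^n}$, but $x^n$ is not known in time. We instead guess each letter and keep the positions where the guess is right. This is a sampling argument of the kind used in quantum key distribution \cite{BF}.

Write $\hat\rho_x=\sum_{a=1}^d\lambda(a|x)|e_{a|x}\rangle\langle e_{a|x}|$. Call the pair $(a,x)$ \emph{forbidden} if $\lambda(a|x)=0$. Set $\ell(a|x)=0$ for forbidden pairs and $\ell(a|x)=-\log\lambda(a|x)$ otherwise. Put $\eta=(1-\epsilon)/4$, and choose $b>0$ and an integer $j\geq1$ with
\[
|\mathcal X|\max\ell^2\leq\eta b^2,\qquad(1-1/|\mathcal X|)^j\leq\eta.
\]
On each reference, measure $T_{(y,a)}=|e_{a|y}\rangle\langle e_{a|y}|/|\mathcal X|$. After seeing $x^n$, let $B=\{i:y_i=x_i\}$. Accept if no pair $(a_i,x_i)$ with $i\in B$ is forbidden and
\[
|\mathcal X|\sum_{i\in B}\ell(a_i|x_i)\leq nH(R|X)+b\sqrt n.
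\]
By Chebyshev's inequality, the ideal measurement is accepted with probability at least $1-\eta$. The simulation is thus accepted with probability at least $3\eta$.

For fixed $x^n$, the acceptance operator $O_{x^n}$ is diagonal in the basis $\bigotimes_i|e_{a_i|x_i}\rangle$. Its eigenvalue at $a^n$ is the probability of acceptance when each position enters $B$ independently with probability $1/|\mathcal X|$. This is at most $\eta$ if more than $j$ of the pairs $(a_i,x_i)$ are forbidden. By Chebyshev's inequality, it is also at most $\eta$ if $\sum_i\ell(a_i|x_i)>nH(R|X)+2b\sqrt n$.

Let $\Pi_{x^n}$ project onto the remaining basis vectors, so that $O_{x^n}\leq\Pi_{x^n}+\eta I$. Once the positions and values of the forbidden pairs are fixed, the numbers $2^{-\sum_i\ell(a_i|x_i)}$ sum to at most one. Hence
\[
\operatorname{rank}\Pi_{x^n}\leq(nd+1)^j\,2^{nH(R|X)+2b\sqrt n}.
\]
The bound on the acceptance probability shows that some $m$ satisfies
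\[
\sum_{x^n}\Tr\{\Pi_{x^n}\sqrt\omega\Gamma^{(m)}_{x^n}\sqrt\omega\}\geq2\eta.
\]
Let $\Pi$ project onto the sum of the ranges of the at most $N$ projectors $\Pi_{x^n}$ with $\Gamma^{(m)}_{x^n}\neq0$. Then $\Tr\{\Pi\omega\}\geq2\eta$, and (\ref{eq:rank}) gives
\[
nH(R)-O(\sqrt n)\leq\log\operatorname{rank}\Pi\leq\log N+nH(R|X)+O(\sqrt n).
\]
This is the first bound.
\end{proof}

\section{Conclusion}

We have found the rates needed to reproduce the statistics of a repeated quantum measurement on every ensemble for a memoryless source. With feedback, they are Winter's rates, even when a large constant error is allowed. Without feedback, the total cost is governed by $\max_TI(W;XK)$ in place of $I(W;XR)$. Part of the cost found in Ref.~\cite{WHBH} is therefore needed only against an observer who stores a number of qubits linear in $n$. Without common randomness, that part can approach one half of the cost.

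Several questions remain. The most direct is to find the region when the observer keeps a fixed positive number of qubits per copy, which should interpolate between (\ref{eq:ens}) and (\ref{eq:pur}). We have not treated instruments with a quantum output, or receivers with quantum side information. Finally, our arguments show that the error exponent and the strong converse exponent are positive, but they do not give their values.

\appendix

\section{Typical subspaces}\label{app:typ}

Fix a refinement and $\delta>0$. Let $\Pi$ be the spectral projector of $\omega$ for the eigenvalues that are at least $2^{-n[H(R)+\delta]}$. Its rank $d_0$ is at most $2^{n[H(R)+\delta]}$. Let $\Pi_{w^n}$ be the spectral projector of $\theta_{w^n}$ for the eigenvalues that are at most $\beta\equiv2^{-n[H(R|W)-\delta]}$. By Hoeffding's inequality, there is $c>0$ such that
\[
\Tr\{(I-\Pi)\omega\}\leq2^{-cn},\qquad\E\Tr\{(I-\Pi_{W^n})\theta_{W^n}\}\leq2^{-cn}.
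\]
The operators $\xi_{w^n}\equiv\Pi\,\Pi_{w^n}\theta_{w^n}\Pi_{w^n}\Pi$ have trace at most one and satisfy $0\leq\xi_{w^n}\leq\beta\Pi$. The gentle measurement bound $\|\theta-\Pi\theta\Pi\|_1\leq2\sqrt{\Tr\{(I-\Pi)\theta\}}$ gives
\[
\E\|\theta_{W^n}-\xi_{W^n}\|_1\leq2\cdot2^{-cn/2}+2^{-cn}.
\]
This is condition (a) of Lemma~\ref{lem:cover}.

We also use the following fact, for a fixed state or distribution $\rho$, a fixed $\eta>0$, and any projector $\Pi'$:
\begin{equation}
\Tr\{\Pi'\rho^{\otimes n}\}\geq\eta\quad\Longrightarrow\quad\log\operatorname{rank}\Pi'\geq nH(\rho)-O(\sqrt n).\label{eq:rank}
\end{equation}
Indeed, by Chebyshev's inequality, the eigenvalues above $2^{-nH(\rho)+b\sqrt n}$ have total weight at most $\eta/2$ when the constant $b$ is large enough.

\section{Useful lemmas}\label{app:lemmas}

We use two standard properties of the relative entropy, for both states and distributions. With $\tau_i$ denoting the marginals of $\tau$, they are
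\begin{equation}
\tau\leq\lambda\tau'\ \Longrightarrow\ D(\tau\|\tau')\leq\log\lambda,\qquad\quad\sum_{i=1}^nD(\tau_i\|\rho)\leq D(\tau\|\rho^{\otimes n}).\label{eq:facts}
\end{equation}

\begin{lemma}[Random coordinates]\label{lem:chain}
Let $\widetilde P\leq2^{n\kappa}P$ be distributions of $(V,Z^n)$. For $0\leq s<n$, choose $B$ uniformly among the sets of $s$ coordinates, choose $i\notin B$ uniformly, and draw $(v,z_B)$ from $\widetilde P$. Among any $t$ distinct values of $s$, there is one for which
\[
\E\,D(\widetilde P_{Z_i|v,z_B}\|P_{Z_i|v,z_B})\leq n\kappa/t.
\]
\end{lemma}

\begin{proof}
Expand $D(\widetilde P\|P)\leq n\kappa$ by the chain rule, revealing first $V$ and then the coordinates in a uniformly random order. The displayed expectations, for $s=0,\ldots,n-1$, are among the terms of this expansion, and all of its terms are nonnegative.
\end{proof}

\begin{lemma}[Approximate steering]\label{lem:steer}
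Let $\{p_l,\theta_l\}$ be an ensemble with average $\bar\rho$, and let $\omega$ be a state on the same space. There is a POVM $\{\Upsilon_l\}$ such that
\[
\sum_l\|\sqrt\omega\Upsilon_l\sqrt\omega-p_l\theta_l\|_1\leq2\sqrt{\|\bar\rho-\omega\|_1}.
\]
\end{lemma}

\begin{proof}
By Uhlmann's theorem, some purification of $\bar\rho$ is within trace norm $2\sqrt{\|\bar\rho-\omega\|_1}$ of the purification $(\sqrt\omega\otimes I)\sum_i|i\rangle|i\rangle$ of $\omega$. A POVM on the purifying system steers the former state to the given ensemble \cite{HJW}. Let $\Upsilon_l$ be the transposes of its elements. The same POVM steers the latter state to the operators $\sqrt\omega\Upsilon_l\sqrt\omega$. Monotonicity of the trace norm completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ACHKN} S.~Aaronson, X.~Chen, E.~Hazan, S.~Kale, and A.~Nayak. Online learning of quantum states. In \emph{NeurIPS}, 2018.
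\bibitem{AW} R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inf. Theory}, 48:569, 2002.
\bibitem{AHP} T.~A. Atif, M.~Heidari, and S.~S. Pradhan. Faithful simulation of distributed quantum measurements with applications in distributed rate-distortion theory. arXiv:1901.06788.
\bibitem{BWW} M.~A. Ballester, S.~Wehner, and A.~Winter. State discrimination with post-measurement information. \emph{IEEE Trans. Inf. Theory}, 54:4183, 2008.
\bibitem{BDHSW} C.~H. Bennett, I.~Devetak, A.~W. Harrow, P.~W. Shor, and A.~Winter. Quantum reverse Shannon theorem. arXiv:0912.5537.
\bibitem{BRW} M.~Berta, J.~M. Renes, and M.~M. Wilde. Identifying the information gain of a quantum measurement. arXiv:1301.1594.
\bibitem{BF} N.~J. Bouman and S.~Fehr. Sampling in a quantum population, and applications. In \emph{CRYPTO}, 2010.
\bibitem{BH} F.~G. S.~L. Brand\~ao and A.~W. Harrow. Product-state approximations to quantum ground states. In \emph{STOC}, 2013.
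\bibitem{CPS} S.~Chakraborty, A.~Padakandla, and P.~Sen. Centralised multi link measurement compression with side information. arXiv:2203.16157.
\bibitem{Cuff} P.~Cuff. Distributed channel synthesis. \emph{IEEE Trans. Inf. Theory}, 59:7071, 2013. arXiv:1208.4415.
\bibitem{DFRSS} I.~Damg{\aa}rd, S.~Fehr, R.~Renner, L.~Salvail, and C.~Schaffner. A tight high-order entropic quantum uncertainty relation with applications. In \emph{CRYPTO}, 2007.
\bibitem{Davies} E.~B. Davies. Information and quantum measurement. \emph{IEEE Trans. Inf. Theory}, 24:596, 1978.
\bibitem{DHLST} D.~P. DiVincenzo, M.~Horodecki, D.~W. Leung, J.~A. Smolin, and B.~M. Terhal. Locking classical correlations in quantum states. \emph{Phys. Rev. Lett.}, 92:067902, 2004.
\bibitem{DFHL} F.~Dupuis, J.~Florjanczyk, P.~Hayden, and D.~Leung. Locking classical information. arXiv:1011.1612.
\bibitem{Fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39:42, 1953.
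\bibitem{HR} I.~Haviv and O.~Regev. The restricted isometry property of subsampled Fourier matrices. arXiv:1507.01768.
\bibitem{HLSW} P.~Hayden, D.~Leung, P.~W. Shor, and A.~Winter. Randomizing quantum states: constructions and applications. arXiv:quant-ph/0307104.
\bibitem{Holevo} A.~S. Holevo. Bounds for the quantity of information transmitted by a quantum communication channel. \emph{Probl. Inf. Transm.}, 9:177, 1973.
\bibitem{HJW} L.~P. Hughston, R.~Jozsa, and W.~K. Wootters. A complete classification of quantum ensembles having a given density matrix. \emph{Phys. Lett. A}, 183:14, 1993.
\bibitem{KL} Z.~B. Khanian and D.~Leung. Quantum reverse Shannon theorem revisited. arXiv:2504.07068.
\bibitem{KR} A.~Klappenecker and M.~R\"otteler. Mutually unbiased bases are complex projective 2-designs. In \emph{ISIT}, 2005.
\bibitem{LWD} F.~Leditzky, M.~M. Wilde, and N.~Datta. Strong converse theorems using R\'enyi entropies. arXiv:1506.02635.
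\bibitem{RV} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61:1025, 2008.
\bibitem{Ruskai} M.~B. Ruskai. Inequalities for quantum entropy: a review with conditions for equality. \emph{J. Math. Phys.}, 43:4358, 2002.
\bibitem{TRW} K.~Tsuda, G.~R\"atsch, and M.~K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{J. Mach. Learn. Res.}, 6:995, 2005.
\bibitem{TW} H.~Tyagi and S.~Watanabe. Strong converse using change of measure arguments. \emph{IEEE Trans. Inf. Theory}, 66:689, 2020.
\bibitem{WHBH} M.~M. Wilde, P.~Hayden, F.~Buscemi, and M.-H. Hsieh. The information-theoretic costs of simulating quantum measurements. \emph{J. Phys. A}, 45:453001, 2012. arXiv:1206.4121.
\bibitem{W04} A.~Winter. ``Extrinsic'' and ``intrinsic'' data in quantum measurements: asymptotic convex decomposition of positive operator valued measures. \emph{Commun. Math. Phys.}, 244:157, 2004. Numbering as in arXiv:quant-ph/0109050.
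\bibitem{W17} A.~Winter. Weak locking capacity of quantum channels can be much larger than private capacity. arXiv:1403.6361.
\bibitem{WM} A.~Winter and S.~Massar. Compression of quantum measurement operations. arXiv:quant-ph/0012128.
\bibitem{WF} W.~K. Wootters and B.~D. Fields. Optimal state-determination by mutually unbiased measurements. \emph{Ann. Phys.}, 191:363, 1989.
\bibitem{Wyner} A.~D. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inf. Theory}, 21:163, 1975.
\bibitem{YT} L.~Yu and V.~Y.~F. Tan. Wyner's common information under R\'enyi divergence measures. \emph{IEEE Trans. Inf. Theory}, 64:3616, 2018.
\end{thebibliography}

\end{document}
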